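# Extreme Wang risk measures of many heavy-tailed risks: extrapolation horizons and the moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of an extreme Wang distortion risk measure beyond the range of the data are usually justified by a second-order condition. We determine how far one can go without it. The tails are only assumed to be uniformly regularly varying, with indices below 1 and an integrability condition on the distortion. From one sample of size $n$, uniformly asymptotically unbiased estimation at a return period $T\gtrsim n$ is possible if and only if $T\le n^{O(1)}$. From $d\to\infty$ independent samples with different distributions, none of which dominates, the average of the $d$ risk measures can be estimated consistently if and only if $T/n\le\min(n,\log d)^{O(1)}$. Past this horizon the answer depends on the portfolio. Suppose that the risks share an index $\gamma$, and that the distribution of their normalized risk measures converges, with all its moments, to that of a variable $Z$. For $T=o(nd)$, away from the critical orders $nd^{1/M}$, we show that the best asymptotically valid bounds on the average are the extremal values in a Stieltjes moment problem. They can be made to meet up to $T\approx nd^{1/(2k)}$ if $Z$ takes exactly $k$ values, all positive, and up to $T=nd^{o(1)}$ if $Z^{1/\gamma}$ has infinite support and is determined by its moments. If $Z^{1/\gamma}$ is not determined by its moments, nothing is gained over the first horizon.

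**AMS Subject Classifications:** 62G32, 62G05, 62C20, 44A60.

**Keywords:** distortion risk measure, extrapolation, heavy-tailed distribution, moment problem, pooling.

## 1 Introduction

Extreme risk is often assessed from records that are short but numerous. A flood authority may operate thousands of gauges, each with a few decades of measurements, and need water levels with a return period of several centuries. An insurer holds many contracts with brief claim histories. It wants to know the total price of their extreme layers, or the proportion of contracts whose reserves are too small. In both cases the return period $T$ exceeds the length $n$ of every record.

The distortion risk measures of Wang (1996) give a common language for these questions. El Methni and Stupfler (2017) introduced their extreme versions, which include the extreme Value-at-Risk (VaR) and Tail Value-at-Risk (TVaR); see also El Methni and Stupfler (2018). They proved consistency under regular variation when $T=o(n)$. Beyond the data they used the extrapolation of Weissman (1978), under a second-order condition with a negative parameter. Such a condition prescribes how quickly the tail approaches a power law in a region where nothing has been observed. Its restrictiveness is discussed by de Valk (2016). The tail index can be estimated adaptively without it (Lederer *et al.*, 2025), but under regular variation alone a single risk measure cannot be estimated with uniform consistency once $T/n\to\infty$.

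The traditional remedy is to combine records, as in the station-year and index-flood methods (Hosking and Wallis, 1997). The mathematical theory covers identically distributed samples (Chen *et al.*, 2022), proportional tails (Einmahl *et al.*, 2016), and samples with a common index or equivalent high quantiles under second-order conditions (Daouia *et al.*, 2021). Einmahl and He (2023) allow general heterogeneity, and their target is the tail of the pooled distribution. The risk measure of the pooled distribution is not, however, the average of the individual risk measures.

We ask what $d$ independent records are worth when their tails are only known to be uniformly regularly varying, with indices below 1. Put $L=\min(n,\log d)$. We first show that the average risk measure, if no risk dominates it, and the proportion of risk measures above prescribed levels can be estimated exactly when $T/n\le L^{O(1)}$. We then turn to longer return periods, for risks with a common index $\gamma$ whose normalized risk measures have a limiting distribution, with convergence of all moments. Let $Z$ have this distribution. Bounds that remain valid for all such portfolios can pin down the average in the following ranges, which are sharp.

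| Limiting distribution | Range of $T/n$ |
|---|---|
| $Z^{1/\gamma}$ not determined by its moments | $L^{O(1)}$ |
| $Z^{1/\gamma}$ determined by its moments, infinite support | $d^{o(1)}$ |
| $Z$ takes exactly $k$ values, all positive | below the order $d^{1/(2k)}$ |

Several of our tools are borrowed. Unbiased estimation of a smooth approximation, and lower bounds from priors with matching moments, come from Lepski *et al.* (1999) and Cai and Low (2011). Localization by a pilot sample is used by Han *et al.* (2018). Related methods underlie the prediction of unseen species (Good and Toulmin, 1956; Orlitsky *et al.*, 2016) and the estimation of a population of binomial parameters (Tian *et al.*, 2017; Vinayak *et al.*, 2019), the problem closest to ours. There they enlarge the effective sample size by one logarithmic factor. Moment bounds computed from counts go back to Harris (1959), and Wu and Yang (2020) treat finite mixtures by moments. What is new here is the interaction with regular variation, which yields every power of the logarithm and no more, and the classification of portfolios past that point.

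Section 2 sets out the risk measures and the tail assumption. Section 3 contains the estimators and the main results. Examples are given in Section 4 and a discussion in Section 5. All proofs are in the Appendix.

## 2 Wang risk measures

Let $F$ be a distribution function on $[0,\infty)$ and let $S=1-F$. For $t>1$ put $U(t)=\sup\{x\ge0: S(x)\ge1/t\}$, with $\sup\emptyset=0$. Then $U(1/V)$ has distribution $F$ when $V$ is uniform, and for $x\ge 0$,
$$x<U(t)\ \Longrightarrow\ S(x)\ge 1/t\ \Longrightarrow\ x\le U(t). \tag{1}$$

Let $g$ be nondecreasing and right-continuous, with $g(0)=0$ and $g=1$ on $[1,\infty)$. Write $p=p_n=1/T$ for the tail probability of interest. The extreme Wang risk measure of El Methni and Stupfler (2017) at level $1-p$ is
$$R(F)=\int_0^\infty g\left(\frac{S(x)}{p}\right)dx=\int_{(0,1]}U\left(\frac1{ps}\right)dg(s).$$
Put $\kappa(\gamma)=\int_{(0,1]}s^{-\gamma}dg(s)$. Throughout the paper we fix $b\in(0,1)$ such that $\kappa(b)<\infty$. This implies $g(s)\le\kappa(b)s^b$. Any $b<1$ will do for the VaR, the TVaR and the Dual Power measures, and any $b<\alpha$ for the Proportional Hazard distortion $s^\alpha$. No continuity or concavity of $g$ is needed.

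Let $0<\gamma_-\le\gamma_+<b$, and let $\omega$ be a nonincreasing function on some interval $[t_0,\infty)$, $t_0>1$, that tends to 0.

**Condition $\mathcal C_1(\gamma_-,\gamma_+,\omega)$:** $U(t_0)>0$, and there is $\gamma=\gamma(F)\in[\gamma_-,\gamma_+]$ such that
$$\left|\log\frac{U(ty)}{U(t)}-\gamma\log y\right|\le\omega(t)(1+\log y)\quad\text{for all }t\ge t_0,\ y\ge1 .$$

We call the set of distributions satisfying one such condition a *heavy-tailed class*. By the Potter bounds (de Haan and Ferreira, 2006, Appendix B), every $F$ for which $U$ is regularly varying with index in $(0,b)$ belongs to a heavy-tailed class. The function $\omega$ may decrease arbitrarily slowly. None of our estimators uses $\omega$, $\gamma_-$ or $\gamma_+$.

## 3 Framework

### 3.1 Extreme levels and portfolios

The return period in units of record length is
$$\tau=T/n=1/(np).$$
We assume throughout that $\tau$ is bounded away from 0. Limits are taken as $n\to\infty$.

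Let $d=d_n\to\infty$ and $L=\min(n,\log d)$. A *portfolio* is an array of distributions $F_1,\dots,F_d$, which may depend on $n$, all taken from one heavy-tailed class. For each $j$ we observe a record of $n$ independent variables with distribution $F_j$, and the records are independent. We write
$$R_j=R(F_j),\qquad \overline R=\frac1d\sum_{j=1}^dR_j .$$

Our estimators split each record into a pilot half and a main half. To lighten notation, we describe and analyze them as if each half had length $n$. No hypothesis below is affected by replacing $n$ with $\lfloor n/2\rfloor$. The order statistics of the two halves are $X'_{i,n}$ and $X_{i,n}$, and $N(x)$ is the number of main observations exceeding $x$. We put $(N)_l=N(N-1)\cdots(N-l+1)$.

### 3.2 Estimation from one record using a debiased plug-in

When $\tau\to\infty$, no estimator based on one record is uniformly consistent on every heavy-tailed class; see the remark after Lemma 5. It is nevertheless possible to remove the bias.

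Let $m$ be a positive integer. Let $W$ have a density $\varphi(w)$ proportional to $(\sin(w/4)/w)^4$, and smooth the distortion by setting
$$G_m(w)=\mathbb E\,g\big((w+W/\sqrt m)^2\big),\qquad g_m(u)=G_m(\sqrt u)-G_m(0)=\sum_{l\ge1}c_lu^l .$$
The expansion exists because $G_m$ is even and entire. Define the weights
$$\psi(N)=\mathbb I\{N<m\}\sum_{l=1}^{m-1}c_l\,\frac{(N)_l}{(n)_l\,p^l}.$$
They make $\psi(N(x))$ almost unbiased for $g_m(S(x)/p)$, provided $S(x)/p$ is much smaller than $m$.

To find a range of $x$ in which this holds, we use the Weissman estimator at tail probability $p\sqrt m$:
$$\widehat\gamma=\min\left\{b,\ \log_2\frac{X'_{n-m^2+1,n}}{X'_{n-2m^2+1,n}}\right\},\qquad \widehat x=X'_{n-m^2+1,n}\,(m^{3/2}\tau)^{\widehat\gamma}. \tag{2}$$
Here $\widehat\gamma=b$ if the denominator vanishes. Put $\Psi(x)=1$ for $x<\widehat x$ and $\Psi(x)=\psi(N(x))$ for $x\ge\widehat x$. The estimator is
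$$\widehat R=\int_0^\infty\Psi(x)\,dx=\widehat x+\sum_{i=1}^{m-1}\psi(i)\big[\max(X_{n-i+1,n},\widehat x)-\max(X_{n-i,n},\widehat x)\big].$$
Like the plug-in estimator of El Methni and Stupfler (2017), it is a weighted sum of spacings, but its weights may be large and negative.

**Theorem 1.**

1. *Assume that $m\to\infty$, $m^2/n\to0$ and $\log\tau=O(\log m)$. Then, for every heavy-tailed class $\mathcal H$,*
$$\sup_{F\in\mathcal H}\left|\frac{\mathbb E\widehat R}{R(F)}-1\right|\to0. \tag{3}$$
*Moreover, there are $a>1$ and $C$ such that $\mathbb E|\widehat R/R(F)|^a\le e^{Cm\log m}$ for all $F\in\mathcal H$ and all large $n$.*
2. *An estimator satisfying (3) on every heavy-tailed class exists if and only if $\log T=O(\log n)$.*

The pilot $\widehat x$ need not be consistent. Regular variation only ensures that it is correct up to a factor $m^{o(1)}$, and the weights $\psi$ tolerate such an error. This is why any power of $m$ can be reached.

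### 3.3 Estimation for a portfolio

Take $m=\lfloor L^{1/3}\rfloor$ and compute $\widehat R_j$ and $\widehat\gamma_j$ from the $j$th record. The moment bound in Theorem 1 is then $d^{o(1)}$, so averaging removes the noise.

We also consider deterministic levels $z_1,\dots,z_d>0$, such as reserves or dyke heights, and the proportion
$$\Gamma(y)=\frac1d\,\#\{j:R_j>yz_j\}.$$
Let $\Psi_j^0$ be the function $\Psi$ of the $j$th record, built from the VaR distortion $g^0(s)=\mathbb I\{s\ge1\}$. Put
$$\widehat\Gamma=\frac1d\sum_{j=1}^d\Psi^0_j\big(z_j/\kappa(\widehat\gamma_j)\big),$$
where $\kappa$ still refers to $g$.

**Theorem 2.** *Assume that $\log\tau=O(\log L)$.*

1. *For every portfolio such that $\max_jR_j=O(d^{1-c}\overline R)$ for some $c>0$,*
$$\frac{1}{d\,\overline R}\sum_{j=1}^d\widehat R_j\xrightarrow{\ \mathbb P\ }1 .$$
2. *For every portfolio, all levels $z_j$ and every $\varepsilon\in(0,1)$,*
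$$\mathbb P\big(\Gamma(1+\varepsilon)-\varepsilon\le\widehat\Gamma\le\Gamma(1-\varepsilon)+\varepsilon\big)\to1 .$$

*Conversely, if $\log\tau/\log L$ is unbounded, then no estimator of $\overline R$ has the first property and no estimator of $\Gamma$ has the second. This remains true if all the risks have the same known index.*

In the direct part, the indices, the scales and the slowly varying factors may all differ from one risk to another.

### 3.4 Bounds at more extreme levels using moments

We write $\lambda_n\Rightarrow\lambda$ when probability measures on $[0,\infty)$ converge weakly and each moment of $\lambda_n$ converges to the corresponding finite moment of $\lambda$. A portfolio has *index $\gamma$ and profile $\Pi$* if $\gamma(F_j)=\gamma$ for all $j$ and
$$\frac1d\sum_{j=1}^d\delta_{R_j/\overline R}\Rightarrow\Pi .$$
Every $\Pi$ with mean 1 and finite moments is a profile, for instance of Pareto risks with suitable scales.

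An estimator can always be tailored to one profile by assuming that profile in advance. To exclude this, we ask for conclusions that are correct whatever the profile may be. A pair of statistics $R^-\le R^+$ is a *valid bracket* if
$$\mathbb P\big(R^-\le(1+\varepsilon)\overline R,\ \ R^+\ge(1-\varepsilon)\overline R\big)\to1$$
for every $\varepsilon>0$ and every portfolio that has an index and a profile. The bracket *closes* on a portfolio if both $R^-/\overline R$ and $R^+/\overline R$ tend to 1 in probability.

For $M\in\{1,2,\dots,\infty\}$ we use the following conditions on the level.

| | $M<\infty$ | $M=\infty$ |
|---|---|---|
| Condition $\mathcal A_M$ | $\tau^M=o(d)$ | $\log\tau=o(\log d)$ |
| Condition $\mathcal B_M$ | $d=o(\tau^{M+1})$ | $\log\tau/\log L\to\infty$ |

Under $\mathcal A_M$ we construct a bracket as follows. Put $M_n=M$ if $M$ is finite, and otherwise
$$M_n=\Big\lfloor\min\Big\{n,\ \big(\log d/\max(1,\log\tau)\big)^{1/3}\Big\}\Big\rfloor .$$
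Put $\varepsilon_n=(\tau d^{-1/M_n})^{1/4}$. Let $\widetilde x$ be the $\lceil d/\tau\rceil$th largest of all $nd$ pilot observations. Let $\widetilde\gamma$ be the estimator $\widehat\gamma$ in (2) for the first record, with $m=\lfloor n^{1/3}\rfloor$. Repeated exceedances of $\widetilde x$ within a record are summarized by
$$\widehat\mu_l=\frac1d\sum_{j=1}^d\frac{(N_j(\widetilde x))_l}{(n)_l\,p^l}.$$
Let $\widehat{\mathcal V}$ be the set of probability measures $\nu$ on $[0,\infty)$ such that
$$\left|\widehat\mu_l-\int u^ld\nu\right|\le\varepsilon_n\int u^ld\nu<\infty\quad\text{for }1\le l\le M_n.$$
Define
$$\widehat R^-_M=\widetilde x\,\kappa(\widetilde\gamma)\inf_{\nu\in\widehat{\mathcal V}}\int u^{\widetilde\gamma}d\nu,\qquad \widehat R^+_M=\widetilde x\,\kappa(\widetilde\gamma)\sup_{\nu\in\widehat{\mathcal V}}\int u^{\widetilde\gamma}d\nu ,$$
with both set to 0 if $\widehat{\mathcal V}$ is empty.

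The limiting bounds are defined in the same way. For a probability measure $\mu$ on $[0,\infty)$ with finite moments, let $\mathcal V_M(\mu)$ be the set of such measures that share the moments of $\mu$ up to order $M$. Put
$$I_M^-(\mu)=\inf_{\nu\in\mathcal V_M(\mu)}\int u^\gamma d\nu,\qquad I_M^+(\mu)=\sup_{\nu\in\mathcal V_M(\mu)}\int u^\gamma d\nu .$$
The measure $\mu$ is *determinate*, in the sense of Stieltjes, if $\mathcal V_\infty(\mu)=\{\mu\}$.

In the next two statements $Z$ has distribution $\Pi$ and $\mu$ is the distribution of $Z^{1/\gamma}$. Since $\mathbb EZ=1$, we have $I_M^-(\mu)\le1\le I_M^+(\mu)$.

**Theorem 3.** *Let $M\in\{1,2,\dots,\infty\}$, $\gamma\in(0,b)$ and $\varepsilon>0$, and let $\Pi$ be a profile.*

1. *Under $\mathcal A_M$, the bracket $(\widehat R_M^-,\widehat R_M^+)$ is valid. On every portfolio with index $\gamma$ and profile $\Pi$, with probability tending to 1,*
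$$I_M^-(\mu)-\varepsilon\le\widehat R_M^-/\overline R\le\widehat R_M^+/\overline R\le I_M^+(\mu)+\varepsilon .$$
2. *Under $\mathcal B_M$, let $(R^-,R^+)$ be any valid bracket. There is a portfolio with index $\gamma$ and profile $\Pi$ on which $\mathbb P(R^+/\overline R\ge I_M^+(\mu)-\varepsilon)\to1$. There is also one on which $\mathbb P(R^-/\overline R\le I_M^-(\mu)+\varepsilon)\to1$. This holds even if validity is only required for the index $\gamma$.*

When $\mathcal A_M$ and $\mathcal B_M$ both hold, the constants $I_M^\pm(\mu)$ are therefore exact. Past the horizon of Theorem 2, all that the data are guaranteed to reveal about $\overline R$ is carried by the integer moments of the exceedance probabilities. The moment of order $M$ is lost at $T\approx nd^{1/M}$.

Let $\iota(\Pi)\in\{2,3,\dots,\infty\}$ be the number of points in the support of $\Pi$, with positive points counted twice. We say that $\Pi$ is *resolvable* if some valid bracket closes on every portfolio with index $\gamma$ and profile $\Pi$.

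**Corollary 1.**

1. *If $\mu$ is not determinate, then $\Pi$ is resolvable if and only if $\log\tau=O(\log L)$.*
2. *If $\mu$ is determinate and has infinite support, then $\Pi$ is resolvable if and only if $\log\tau=o(\log d)$.*
3. *If $\iota=\iota(\Pi)$ is finite, then $\Pi$ is resolvable when $\tau^\iota=o(d)$, and is not resolvable when $d=o(\tau^\iota)$.*

## 4 Examples

We use standard facts on determinacy; see Stoyanov (2013).

- A lognormal profile is in case 1 of Corollary 1 for every $\gamma$, however small its variance.
- A bounded profile with infinite support is in case 2, however widely it is spread.
- If $Z$ is Weibull with shape $\alpha$, then $Z^{1/\gamma}$ is Weibull with shape $\alpha\gamma$. It is determinate exactly when $\alpha\gamma\ge1/2$. For an exponential profile, the horizon therefore jumps from $nL^{O(1)}$ to $nd^{o(1)}$ when $\gamma$ reaches $1/2$. In this example heavier tails can be extrapolated further.
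- A portfolio made of $k$ homogeneous groups, with unknown labels and distinct risk measures of the same order, has horizon $nd^{1/(2k)}$. For a homogeneous portfolio this is $n\sqrt d$. The figure $nd$ suggested by the station-year method requires homogeneity to be taken on trust.

The first two brackets are explicit. With $\mu_l=\mathbb EZ^{l/\gamma}$, the inequalities of Jensen and Hölder give
$$[I_1^-,I_1^+]=[0,\ \mu_1^\gamma],\qquad [I_2^-,I_2^+]=[\mu_1^{2-\gamma}\mu_2^{\gamma-1},\ \mu_1^\gamma].$$
The endpoints are attained or approached by two-point distributions.

The proof of Theorem 3 also shows that, when $\tau=o(d)$, the pooled estimator $\widetilde x\,\kappa(\widetilde\gamma)$ is equivalent to $\mu_1^\gamma\overline R$. Pooling thus overestimates $\overline R$ unless $Z$ is constant. It is nevertheless the best valid upper bound when $d^{1/3}\ll\tau\ll d$.

## 5 Discussion

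Under regular variation alone, one record does not support consistent extrapolation by an unbounded factor. Many records do, even if their distributions all differ. They always support any power of $\min(n,\log d)$, and whether they support more is decided by a moment problem.

These results concern the absence of a second-order condition. Where that condition can be trusted, the estimators of El Methni and Stupfler (2017) estimate each risk measure separately, often at much higher levels. Our results are also asymptotic. The individual estimators $\widehat R_j$ may be extremely variable, and we make no claim about finite samples.

We have assumed independent records and indices below 1. Theorem 3 further assumes a common index and the convergence of all moments of the profile. We have not determined the best bracket at the critical orders $\tau\asymp d^{1/M}$. Spatial dependence, and a version of Theorem 3 for unequal indices, are the natural next questions.

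## References

von Bahr, B., Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Cai, T.T., Low, M.G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**, 1012–1041.

Chen, L., Li, D., Zhou, C. (2022). Distributed inference for the extreme value index. *Biometrika* **109**, 257–264.

Daouia, A., Padoan, S.A., Stupfler, G. (2021). Optimal pooling and distributed inference for the tail index and extreme quantiles. arXiv:2111.03173.

Einmahl, J.H.J., de Haan, L., Zhou, C. (2016). Statistics of heteroscedastic extremes. *J. R. Stat. Soc. Ser. B* **78**, 31–51.

Einmahl, J.H.J., He, Y. (2023). Extreme value inference for heterogeneous power law data. *Ann. Statist.* **51**, 1331–1356.

El Methni, J., Stupfler, G. (2017). Extreme versions of Wang risk measures and their estimation for heavy-tailed distributions. *Statist. Sinica* **27**, 907–930.

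El Methni, J., Stupfler, G. (2018). Improved estimators of extreme Wang distortion risk measures for very heavy-tailed distributions. *Econom. Stat.* **6**, 129–148.

Good, I.J., Toulmin, G.H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* **43**, 45–63.

de Haan, L., Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer.

Han, Y., Jiao, J., Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *Proc. Conference on Learning Theory.*

Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. *Ann. Math. Statist.* **30**, 521–548.

Hosking, J.R.M., Wallis, J.R. (1997). *Regional Frequency Analysis.* Cambridge University Press.

Lederer, J., Sabourin, A., Taheri, M. (2025). Adaptive tail index estimation: minimal assumptions and non-asymptotic guarantees. arXiv:2505.22371.

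Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Orlitsky, A., Suresh, A.T., Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283–13288.

Schmüdgen, K. (2017). *The Moment Problem.* Springer.

Stoyanov, J. (2013). *Counterexamples in Probability*, third edition. Dover.

Tian, K., Kong, W., Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* **30**.

de Valk, C. (2016). Approximation of high quantiles from intermediate quantiles. *Extremes* **19**, 661–686.

Vinayak, R.K., Kong, W., Valiant, G., Kakade, S.M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

Wang, S.S. (1996). Premium calculation by transforming the layer premium density. *ASTIN Bull.* **26**, 71–92.

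Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. *J. Amer. Statist. Assoc.* **73**, 812–815.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**, 1981–2007.

## Appendix

Given a heavy-tailed class, fix $a$ with $1/b<a<1/\gamma_+$ and put $a_1=2/\gamma_-$. For $F$ in the class, write
$$\sigma=U(1/p),\qquad u(x)=S(x)/p .$$
The positive constants $c$ and $C$ may change from line to line. They, and all $o(\cdot)$ terms, are uniform over the class, and $n$ is taken large enough.

### Proofs of the main results

**Proof of Theorem 1.** *The pilot.* Put $k=m^2$ and write $X'_{n-i+1,n}=U(1/V_i)$, where $V_1\le\dots\le V_n$ are uniform order statistics. Let $E$ be the event that $|nV_i/i-1|\le m^{-1/4}$ for $i=k$ and $i=2k$. Binomial Chernoff bounds give
$$\mathbb P(E^c)\le4\exp(-cm^{3/2}). \tag{4}$$

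Since $n/k\to\infty$, condition $\mathcal C_1$ gives $\widehat\gamma=\gamma+o(1)$ on $E$. For $z\in\{1/4,3/4\}$, the ratio of $1/(pm^z)$ to $1/V_k$ is $m^{2-z}\tau(1+o(1))$ on $E$. This ratio exceeds 1 and its logarithm is $O(\log m)$. A second use of $\mathcal C_1$ therefore gives
$$\log\frac{\widehat x}{U(1/(pm^z))}=\gamma\left(z-\tfrac12\right)\log m+o(\log m).$$
Hence $U(1/(pm^{3/4}))<\widehat x<U(1/(pm^{1/4}))$ on $E$. By (1),
$$u(x)\ge m^{1/4}\ \text{ for }x<\widehat x,\qquad u(x)\le m^{3/4}\ \text{ for }x\ge\widehat x. \tag{5}$$

*The moment bound.* Put $B=2(m^2\tau)^m$, so that $\log B=O(m\log m)$. We have $\psi(0)=0$, and $|\psi|\le B$ by Lemma 2(iii). Thus $|\widehat R|\le B(X'_{n,n}+X_{n,n})$. Lemma 1 then gives
$$(\mathbb E|\widehat R|^a)^{1/a}\le CB\sigma\le CB\,R(F). \tag{6}$$

*The bias.* By (4), (6) and Hölder's inequality, $\mathbb E[|\widehat R-R(F)|\,\mathbb I_{E^c}]=o(\sigma)$. On $E$, (5) shows that $g(u(x))=1$ for $x<\widehat x$. Conditionally on the pilot, the bias is thus
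$$\int_{\widehat x}^\infty\big[\mathbb E\psi(N(x))-g(u(x))\big]dx .$$
By Lemma 2(ii) and (5), for $x\ge\widehat x$,
$$|\mathbb E\psi(N(x))-g_m(u(x))|\le(Cm^{-1/4})^m\min(u(x),1). \tag{7}$$
By Lemma 1(ii), the integral of the right-hand side is $o(\sigma)$. It remains to show that
$$\int_0^\infty|g_m(u(y\sigma))-g(u(y\sigma))|\,dy\to0$$
uniformly over the class.

It suffices to do so along sequences of distributions whose indices converge, say to $\gamma$. Then $u(y\sigma)\to y^{-1/\gamma}$ by Lemma 1(i). By Lemma 2(i), the integrand tends to 0 for all but countably many $y$. By Lemmas 1(ii) and 2(i), it is at most $C\min(1,y^{-ab})$, and $ab>1$. Dominated convergence proves (3).

*The second statement.* For sufficiency, take $m=\lfloor n^{1/3}\rfloor$. For necessity, suppose that $\log\tau/\log n\to\infty$ along a subsequence, and fix $\gamma\in(0,b)$. Let $\mu$ be a lognormal distribution. It is not determinate, so Lemma 3(ii) gives $\nu\in\mathcal V_\infty(\mu)$ with
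$$\int u^\gamma d\nu\ne\int u^\gamma d\mu. \tag{8}$$

Use the construction in the proof of Lemma 5, with $M=\infty$ and $d=\lceil e^n\rceil$. Its two priors share $n$ moments, so they induce the same law for a record. For an integrable estimator, the expectations of the estimator and of its absolute value are polynomials of degree at most $n$ in the parameter. The estimator therefore has the same mean under the two priors. By (3), these means are equivalent to $\rho_n\int u^\gamma d\mu$ and $\rho_n\int u^\gamma d\nu$, which contradicts (8). ∎

**Proof of Theorem 2.** Theorem 1 applies with $m=\lfloor L^{1/3}\rfloor$, and $B=d^{o(1)}$. Put $q=\min(a,2)$. For independent centered variables, $\mathbb E|\sum Y_j|^q\le2\sum\mathbb E|Y_j|^q$ (von Bahr and Esseen, 1965). With (6), this gives
$$\mathbb E\Big|\sum_j(\widehat R_j-\mathbb E\widehat R_j)\Big|^q\le CB^q\sum_jR_j^q\le CB^qd^{-c(q-1)}(d\overline R)^q=o\big((d\overline R)^q\big).$$
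Together with (3), this proves the first statement.

For the second, put $x_j=z_j/\kappa(\widehat\gamma_j)$. Let $E_j$ be the event $E$ for the $j$th record. On $E_j$, Lemma 1(i) and the continuity of $\kappa$ give
$$x_j/\sigma_j=(1+o(1))\,z_j/R_j .$$

For the distortion $g^0$ we have $G_m(w)=\mathbb P(|w+W/\sqrt m|\ge1)$. So $-o(1)\le g^0_m\le1$, and $g_m^0\to g^0$ uniformly outside any neighborhood of 1. By (5) and (7), the conditional mean of $\Psi_j^0(x_j)$ given the pilot is $g_m^0(u_j(x_j))+o(1)$ on $E_j$.

By Lemma 1(i) and monotonicity, there is $\varepsilon'>0$ with the following property on $E_j$. If $R_j>(1+\varepsilon)z_j$ then $u_j(x_j)\ge1+\varepsilon'$, and if $R_j\le(1-\varepsilon)z_j$ then $u_j(x_j)\le1-\varepsilon'$. The event $E_j^c$ contributes at most $B\,\mathbb P(E_j^c)=o(1)$ to the mean. Hence
$$\Gamma(1+\varepsilon)-o(1)\le\mathbb E\widehat\Gamma\le\Gamma(1-\varepsilon)+o(1).$$
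The second statement follows because $\operatorname{Var}\widehat\Gamma\le B^2/d\to0$.

For the converse, pass to a subsequence on which $\mathcal B_\infty$ holds, and apply Lemma 5 to the pair in (8). Portfolios of either type satisfy $\max_jR_j=O(\sqrt d\,\overline R)$, because the empirical second moments of $R_j/\overline R$ are bounded.

A consistent estimator of $\overline R$, divided by $\rho_n$, tends to $\int u^\gamma d\nu$ on every portfolio of type $\nu$. It tends to $\int u^\gamma d\mu$ on every portfolio of type $\mu$. This contradicts Lemma 5.

For $\Gamma$, choose $z>0$ that is an atom of neither measure and satisfies $\mu((z,\infty))\ne\nu((z,\infty))$. Take $z_j=\rho_nz^\gamma$. An estimator with the second property would tend to these two different numbers on the two types, which again contradicts Lemma 5. ∎

**Proof of Theorem 3.** Consider a portfolio with index $\gamma$ and profile $\Pi$, and assume $\mathcal A_M$.

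*Exceedance probabilities.* Put $\overline\sigma=d^{-1}\sum_j\sigma_j$ and $\zeta_j=\sigma_j/\overline\sigma$. By Lemma 1(i), $\overline R\sim\kappa(\gamma)\overline\sigma$ and $d^{-1}\sum_j\delta_{\zeta_j}\Rightarrow\Pi$.

Let $y_n\to y\in(0,\infty)$. By Lemma 1(i), $u_j(y_n\overline\sigma)=(\zeta_j/y)^{1/\gamma}+o(1)$, uniformly for $\zeta_j$ in a compact subset of $(0,\infty)$. By Lemma 1(ii), $u_j(y_n\overline\sigma)\le C(\zeta_j^a+\zeta_j^{a_1})$ for all $j$. This bound handles the small values of $\zeta_j$, and it shows that every empirical moment is bounded. Hence
$$\frac1d\sum_j\delta_{u_j(y_n\overline\sigma)}\Rightarrow\text{the law of }(Z/y)^{1/\gamma}. \tag{9}$$

*The pilot.* Put $y_*=(\mathbb EZ^{1/\gamma})^\gamma$. By (9), the number of pilot observations above $y\overline\sigma$ has mean $(d/\tau)(y_*/y)^{1/\gamma}(1+o(1))$. Its variance is at most its mean, and $d/\tau\to\infty$. Thus $\widetilde x/\overline\sigma\to y_*$ in probability. Also $\widetilde\gamma\to\gamma$ in probability, by the first step in the proof of Theorem 1.

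We may therefore condition on the pilot, and treat $\widetilde x/\overline\sigma$ and $\widetilde\gamma$ as deterministic sequences with these limits. Put $\lambda_n=d^{-1}\sum_j\delta_{u_j(\widetilde x)}$. Then $\lambda_n\Rightarrow\lambda$, the law of $(Z/y_*)^{1/\gamma}$, which has mean 1.

*The estimated moments.* The statistic $\widehat\mu_l$ is unbiased for $\int u^ld\lambda_n$. Put $e_j=nS_j(\widetilde x)$ and $D_l=(\sum_je_j^l)^{1/l}$. For $l\le M_n$, Jensen's inequality gives
$$D_l\ge\frac{d^{1/l}}{\tau}\int u\,d\lambda_n\ge\frac{\varepsilon_n^{-4}}2 .$$
When $M$ is finite, $\varepsilon_n\to0$ by $\mathcal A_M$. When $M=\infty$, we have $M_n\to\infty$, and the definition of $M_n$ gives $\varepsilon_n^4\le\exp(1-M_n^2)$. In both cases $D_l\ge1$.

We use the identity $(N)_l^2=\sum_{i=0}^l\binom li^2i!\,(N)_{2l-i}$ and the inequality $(n)_{2l}\le(n)_l^2$. They give
$$\operatorname{Var}\sum_j(N_j(\widetilde x))_l\le\sum_{i=1}^l\binom li^2i!\sum_je_j^{2l-i}\le4^l\,l!\,D_l^{2l-1}.$$
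The mean of the same sum is at least $e^{-l}D_l^l$, because $(n)_l\ge(n/e)^l$ for $l\le n$. The variance of $\widehat\mu_l/\int u^ld\lambda_n$ is thus at most $2(30l)^l\varepsilon_n^4$. By Chebyshev's inequality,
$$\mathbb P(\lambda_n\notin\widehat{\mathcal V})\le2M_n(30M_n)^{M_n}\varepsilon_n^2\to0 .$$

*The first statement.* We have $\widetilde x\,\kappa(\widetilde\gamma)/\overline R\to y_*$ and $\int u^{\widetilde\gamma}d\lambda_n\to1/y_*$. Since $\lambda_n\in\widehat{\mathcal V}$ with probability tending to 1, the bracket is valid.

On the same event, the first $M_n$ moments of every $\nu\in\widehat{\mathcal V}$ are within a factor $(1+\varepsilon_n)/(1-\varepsilon_n)$ of those of $\lambda_n$. By Lemma 3(i), $\int u^{\widetilde\gamma}d\nu$ is then within $o(1)$ of $[I_M^-(\lambda),I_M^+(\lambda)]$, uniformly in $\nu$. By scaling, $y_*I_M^\pm(\lambda)=I_M^\pm(\mu)$. This proves the first statement.

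*The second statement.* Choose $\nu\in\mathcal V_M(\mu)$ with $\int u^\gamma d\nu>I_M^+(\mu)-\varepsilon/2$. Its mean is positive, so Lemma 5 applies. By validity, the events
$$\{R^+\ge(I_M^+(\mu)-\varepsilon/2)\rho_n\}$$
have probability tending to 1 on every portfolio of type $\nu$. The same therefore holds on some portfolio of type $\mu$. That portfolio has profile $\Pi$ and satisfies $\overline R/\rho_n\to1$, which proves the claim for $R^+$. The argument for $R^-$ is symmetric. ∎

**Proof of Corollary 1.** In case 1, sufficiency follows by taking both ends of the bracket equal to the estimator in Theorem 2. In cases 2 and 3, it follows from the first part of Theorem 3 and Lemma 3(ii), with $M=\infty$ and $M=\iota$ respectively.

For the negative statements, choose $M$ as follows. In case 1, take $M=\infty$. In case 2, we have $\tau\ge d^c$ along a subsequence for some $c>0$, and we take a finite $M$ with $c(M+1)>1$. In case 3, take $M=\iota-1$.

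In each case $\mathcal B_M$ holds along a subsequence, and $I_M^-(\mu)<I_M^+(\mu)$ by Lemma 3(ii). At least one of these numbers differs from 1. By the second part of Theorem 3, applied along the subsequence, no valid bracket closes on all portfolios with profile $\Pi$. ∎

### Preliminary results and their proofs

The first lemma collects uniform consequences of regular variation.

**Lemma 1.** *Uniformly over a heavy-tailed class:*

*(i) $R(F)\ge\sigma$ and $R(F)/\sigma-\kappa(\gamma)\to0$. Also $u(y\sigma)-y^{-1/\gamma}\to0$, locally uniformly in $y>0$.*

*(ii) $u(y\sigma)\le C\max(y^{-a},y^{-a_1})$ for all $y>0$.*

*(iii) $\mathbb EX_{n,n}^a\le C\sigma^a$.*

**Proof of Lemma 1.** After increasing $t_0$, we have
$$e^{-1}z^{1/a_1}\le U(tz)/U(t)\le e\,z^{1/a}\quad\text{for }t\ge t_0,\ z\ge1. \tag{10}$$

The inequality $R(F)\ge\sigma$ follows from the monotonicity of $U$. Along any sequence of distributions whose indices tend to $\gamma$, condition $\mathcal C_1$ gives $U(z/p)/\sigma\to z^\gamma$ for each $z>0$. The first limit in (i) follows by dominated convergence, using (10) and $1/a<b$. The second follows from (1) and monotonicity.

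For (ii), put $v=u(y\sigma)>0$. If $v\le1$, then (1) and (10) give $y\sigma\le U(1/(pv))\le e\sigma v^{-1/a}$. If $v>1$, put $t=\max(t_0,1/(pv))$. Then $t\le1/p$ and $pt\le t_0/v$, so $y\sigma\le U(t)\le e\sigma(t_0/v)^{1/a_1}$. These two bounds give (ii).

Finally, $\mathbb P(X_{n,n}>y\sigma)\le np\,u(y\sigma)$, and $np$ is bounded. Applying (ii) with a slightly larger value of $a$ gives (iii). ∎

The second lemma describes the weights $\psi$.

**Lemma 2.** *Let $m\le n$.*

*(i) $|g_m(u)|\le C\min(u,1)^b$. If $m\to\infty$ and $u_m$ tends to a continuity point $u>0$ of $g$, then $g_m(u_m)\to g(u)$.*

*(ii) If $N$ is binomial with parameters $n$ and $pu$, then $|\mathbb E\psi(N)-g_m(u)|\le(e^{1+np}u/m)^m$.*

*(iii) $|\psi|\le2\max(1,m^2\tau)^m$.*

**Proof of Lemma 2.** Put $r=\sqrt m$ and $w=\sqrt u$. If $w\ge1/r$, both $G_m(w)$ and $G_m(0)$ are at most $C\,\mathbb E(w+|W|/r)^{2b}\le Cw^{2b}$. If $w\le1/r$, we use
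$$|G_m''(w)|=r^2\left|\int g(z^2/r^2)\,\varphi''(z-rw)\,dz\right|\le Cr^{2-2b},$$
which holds because $\varphi''(z)=O(z^{-4})$. Since $G_m'(0)=0$, this gives $|g_m(u)|\le Cr^{2-2b}w^2\le Cw^{2b}$. Also $|g_m|\le1$, so the bound in (i) holds. The limit in (i) follows from bounded convergence and $G_m(0)\to0$.

The Fourier transform of $\varphi$ is supported in $[-1,1]$. Thus $G_m$ is entire of exponential type at most $r$, and it is bounded by 1 on the real line. Bernstein's inequality gives $|G_m^{(l)}|\le r^l$ there. Consequently
$$|c_l|\le\frac{m^l}{(2l)!},\qquad\Big|g_m(u)-\sum_{l=1}^{m-1}c_lu^l\Big|\le\frac{(mu)^m}{(2m)!}.$$
Statement (iii) follows because $(N)_l/(n)_l\le(m/n)^l$ when $N<m$.

For (ii), let $N_l$ be binomial with parameters $n-l$ and $pu$. Then
$$\mathbb E\psi(N)=\sum_{l=1}^{m-1}c_lu^l\,\mathbb P(N_l<m-l),\qquad \mathbb P(N_l\ge m-l)\le\frac{(npu)^{m-l}}{(m-l)!}.$$
The error is therefore at most
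$$\left(\frac um\right)^m\sum_{l=1}^m\frac{m^{2l}}{(2l)!}\,\frac{(npm)^{m-l}}{(m-l)!}\le\left(\frac um\right)^me^{m+npm}.\qquad∎$$

The third lemma is classical moment theory in the form we need. We use two standard facts; see Schmüdgen (2017).

- *Richter's theorem.* The integrals of finitely many integrable functions under a probability measure can be reproduced by a finitely supported probability measure.
- *Gauss and Gauss–Radau quadrature.* Let $\mu$ have finite moments and infinite support in $[0,\infty)$. For each $k$ there is a probability measure $\nu_k$ on $k$ positive points that shares the first $2k-1$ moments of $\mu$. There is also one, $\nu'_k$, on $0$ and $k$ positive points, that shares the first $2k$ moments.

**Lemma 3.** *Let $\mu$ be a probability measure on $[0,\infty)$ with finite moments, let $0<\gamma<1$, and let $1\le M\le\infty$.*

*(i) Suppose that $\gamma_n\to\gamma$, and that the moments of probability measures $\lambda_n$ on $[0,\infty)$ converge to those of $\mu$ at each order up to $M$. Then every limit point of $\int u^{\gamma_n}d\lambda_n$ lies in $[I_M^-(\mu),I_M^+(\mu)]$.*

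*(ii) For finite $M$, $I_M^-(\mu)=I_M^+(\mu)$ if and only if $\iota(\mu)\le M$. For $M=\infty$, equality holds if and only if $\mu$ is determinate.*

**Proof of Lemma 3.** Let $\mathcal K_q\subset\mathbb R^q$ be the convex set of vectors formed by the first $q$ moments of probability measures on $[0,\infty)$. We begin with two observations.

If $\iota(\mu)\le q$, some polynomial of degree at most $q$ is nonnegative on $[0,\infty)$ and vanishes there exactly on the support of $\mu$. Any measure with the same first $q$ moments is carried by this support. It then equals $\mu$, by the invertibility of Vandermonde matrices.

If $\iota(\mu)>q$, the moment vector of $\mu$ is interior to $\mathcal K_q$. Otherwise a supporting hyperplane would give a nonzero polynomial of degree at most $q$, nonnegative on $[0,\infty)$ and vanishing on the support of $\mu$. It would have more than $q$ zeros counted with multiplicity.

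(i) The first moments are bounded. Along a subsequence, $\lambda_n$ therefore converges weakly to some $\nu$, and $\int u^{\gamma_n}d\lambda_n\to\int u^\gamma d\nu$ by uniform integrability. The moments of $\nu$ of order less than $M$ are those of $\mu$. This settles the case $M=\infty$.

For finite $M$, Fatou's lemma gives $\int u^Md\nu\le\int u^Md\mu$. By Richter's theorem we may take $\nu$ finitely supported. If equality holds, then $\nu\in\mathcal V_M(\mu)$.

Otherwise $\nu\ne\mu$, so their common vector of $M-1$ moments is interior to $\mathcal K_{M-1}$. Hence, for a small fixed $c>0$ and every $t\ge1$, there is a finitely supported probability measure $\nu'$ with these $M-1$ moments and with mass at least $ct^{1-M}$ at $t$. Its $M$th moment $J$ is at least $ct$.

For large $t$, mix $\nu'$ into $\nu$ with the weight, of order $1/J$, that makes the $M$th moment equal to that of $\mu$. The mixture belongs to $\mathcal V_M(\mu)$. Since $\int u^\gamma d\nu'\le J^{\gamma/M}$, its moment of order $\gamma$ tends to $\int u^\gamma d\nu$ as $t\to\infty$. This proves (i).

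(ii) Sufficiency is clear from the first observation and the definition of determinacy.

Let $M$ be finite and $\iota(\mu)>M$. The functions $1,u,\dots,u^M,u^\gamma$ are linearly independent. So there are finitely supported probability measures $\xi$ and $\xi'$ with the same first $M$ moments and different moments of order $\gamma$. By the second observation, for small $\epsilon>0$ there is a finitely supported $\nu$ such that $\epsilon\xi+(1-\epsilon)\nu\in\mathcal V_M(\mu)$. The measure $\epsilon\xi'+(1-\epsilon)\nu$ also belongs to $\mathcal V_M(\mu)$, and so $I_M^-<I_M^+$.

Now let $M=\infty$ and $\nu\in\mathcal V_\infty(\mu)$ with $\nu\ne\mu$. Then $\mu$ has infinite support. Let $Q$ and $\widetilde Q$ be the monic polynomials of degree $k$ that vanish at the positive atoms of $\nu_k$ and $\nu'_k$ respectively. For $t>0$, the functions
$$\frac1{u+t}\left(1-\frac{Q(u)^2}{Q(-t)^2}\right)\quad\text{and}\quad\frac1{u+t}\left(1+\frac{u\,\widetilde Q(u)^2}{t\,\widetilde Q(-t)^2}\right)$$
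are polynomials of degrees $2k-1$ and $2k$. On $[0,\infty)$ they lie respectively below and above $1/(u+t)$, with equality at the atoms of $\nu_k$ and of $\nu_k'$. Hence both $\int(u+t)^{-1}d\mu$ and $\int(u+t)^{-1}d\nu$ lie between $\int(u+t)^{-1}d\nu_k$ and $\int(u+t)^{-1}d\nu_k'$.

The representation
$$u^\gamma=\frac{\sin\pi\gamma}{\pi}\int_0^\infty\left(1-\frac t{u+t}\right)t^{\gamma-1}dt$$
now gives
$$\int u^\gamma d(\nu_k-\nu_k')\ge\frac{\sin\pi\gamma}\pi\int_0^\infty t^\gamma\left|\int\frac{d(\mu-\nu)(u)}{u+t}\right|dt .$$
The right-hand side does not depend on $k$. It is positive because a measure is determined by its Stieltjes transform. Letting $k\to\infty$ and applying (i) gives $I_\infty^-<I_\infty^+$. ∎

The fourth lemma moves any two measures with equal moments into an interval whose length is polynomial in the number of moments retained. This is what makes the first horizon the same for all indeterminate profiles.

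**Lemma 4.** *Let $\nu\in\mathcal V_M(\mu)$, with $1\le M\le\infty$. For large $m$ there are probability measures $\mu^{(m)}$ and $\nu^{(m)}$ on $[1/m,m^4+1]$ that share their first $\min(m,M)$ moments, and such that $\mu^{(m)}\Rightarrow\mu$ and $\nu^{(m)}\Rightarrow\nu$.*

**Proof of Lemma 4.** Let $J=[0,m^4]$. On the polynomials of degree at most $\min(m,M)$, consider the functional $P\mapsto\int_JP\,d(\mu-\nu)$. Let $\Delta_{m,k}$ be its norm with respect to
$$\|P\|_k=\sup_{u\in J}\frac{|P(u)|}{(1+u)^k}.$$
We claim that $\Delta_{m,k}\to0$ as $m\to\infty$, for each fixed integer $k$.

Let $\|P\|_k\le1$ and $l=2k+1$. Markov's inequality states that $\sup_J|P'|\le(2m^2/m^4)\sup_J|P|$ for polynomials of degree at most $m$. Applying it $l$ times gives
$$\sup_J|P^{(l)}|\le(2/m^2)^l(1+m^4)^k\le C_km^{-2}.$$
Let $P_0$ be the Taylor polynomial of $P$ at 0 of order $l-1$. Then $|P-P_0|\le C_km^{-2}u^l$ on $J$. In particular $P_0$ is bounded on $[0,1]$, so its coefficients are bounded by a constant depending only on $k$.

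The degree of $P_0$ is at most $M$, so $\int_{[0,\infty)}P_0\,d(\mu-\nu)=0$. It follows that
$$\Delta_{m,k}\le C_km^{-2}\int u^ld(\mu+\nu)+C_k\int_{(m^4,\infty)}u^ld(\mu+\nu)\to0 .$$

Choose $k_m\to\infty$ so slowly that $\Delta_{m,k_m}\to0$. By the Hahn–Banach and Riesz theorems, the functional is represented by a signed measure $\xi$ on $J$ with $\int(1+u)^{k_m}d|\xi|=\Delta_{m,k_m}$.

The positive measures $\mu|_J+\xi^-$ and $\nu|_J+\xi^+$ then have the same moments of orders $0,\dots,\min(m,M)$. They converge to $\mu$ and $\nu$ in total variation and in every moment. Normalizing them and translating by $1/m$ completes the proof. ∎

The last lemma is the source of all our impossibility results. Given $\gamma$ and positive numbers $\rho_n$, we say that a portfolio whose risks all have index $\gamma$ is *of type $\lambda$* if
$$\frac1d\sum_{j=1}^d\delta_{(R_j/\rho_n)^{1/\gamma}}\Rightarrow\lambda .$$
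If $\lambda\ne\delta_0$, such a portfolio satisfies $\overline R/\rho_n\to\int u^\gamma d\lambda$. Its profile is the image of $\lambda$ under $u\mapsto u^\gamma/\int v^\gamma d\lambda(v)$.

**Lemma 5.** *Assume $\mathcal B_M$. Let $\gamma\in(0,b)$, $\mu\ne\delta_0$ and $\nu\in\mathcal V_M(\mu)$. There are numbers $\rho_n>0$ with the following property. If events $A_n$, defined in terms of the data, have probability tending to 1 on every portfolio of type $\nu$, then they have probability tending to 1 on some portfolio of type $\mu$. If $\mathcal B_M$ holds only along a subsequence, the conclusion holds along that subsequence.*

**Proof of Lemma 5.** *The parameters.* If $M=\infty$, put $s_0=1/n$ and $m=\lceil L\rceil$. If $M$ is finite, put
$$s_0=p\,(\tau^{M+1}/d)^{1/(2M+2)},\qquad m=\lceil\log(s_0/p)\rceil .$$
Let $\Lambda=m^4+1$ and $\eta=1/(m\Lambda)$. In both cases $m\to\infty$, and $\mathcal B_M$ gives $\log(1/\eta)=o(\log(s_0/p))$. The equation
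$$s_0\,\eta^{1+1/(\gamma\epsilon)}=p$$
therefore defines a positive sequence $\epsilon=\epsilon_n\to0$.

*The distributions.* For $\theta\in[0,1]$ and $x\ge1$, put
$$S_\theta(x)=x^{-1/\gamma}\big[\theta+(1-\theta)h(x)\big],\qquad h(x)=\min\big\{1,\ \max\big(\eta,\ (xs_0^\gamma)^{-\epsilon}\big)\big\}. \tag{11}$$
We reparametrize by $u=\Lambda[\theta+(1-\theta)\eta]$, which is affine in $\theta$ and ranges over $[1/m,\Lambda]$.

For $x\ge x_1=s_0^{-\gamma}\eta^{-1/\epsilon}$ we have $S_\theta(x)=x^{-1/\gamma}u/\Lambda$. The definition of $\epsilon$ gives $S_\theta(x_1)\ge p$. Hence $U_\theta(t)=(ut/\Lambda)^\gamma$ for $t\ge1/p$, and the risk measure is
$$R=\rho_nu^\gamma,\qquad\rho_n=\kappa(\gamma)(\Lambda p)^{-\gamma}.$$

Moreover, $-xS_\theta'(x)/S_\theta(x)\in[1/\gamma,1/\gamma+\epsilon]$ almost everywhere. So $tU_\theta'(t)/U_\theta(t)$ lies in $[\gamma-\epsilon,\gamma]$, and it equals $\gamma$ for $t>1/p$. All these distributions, for all large $n$, thus satisfy $\mathcal C_1(\gamma,\gamma,\omega)$ with
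$$\omega(t)=\sup\{\epsilon_n:1/p_n\ge t\},$$
which tends to 0 as $t\to\infty$.

*The two mixtures.* Draw $u_1,\dots,u_d$ independently from the measure $\mu^{(m)}$ of Lemma 4, and then draw the records. Call the resulting law of the data $\mathbb P_\mu$. Define $\mathbb P_\nu$ in the same way from $\nu^{(m)}$.

An observation exceeds $s_0^{-\gamma}$ with probability $s_0$, whatever the value of $u$. Its conditional law below this threshold does not depend on $u$, and its conditional law above it is affine in $u$. Given which observations of a record exceed the threshold, the law of the record is therefore a polynomial in $u$, of degree at most the number of exceedances.

The two priors share $q=\min(m,M)$ moments. It follows that $\mathbb P_\mu$ and $\mathbb P_\nu$ coincide on the event that no record has more than $q$ exceedances. Their total variation distance is at most
$$d\binom n{q+1}s_0^{q+1}.$$

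For finite $M$, this is at most $(d/\tau^{M+1})^{1/2}\to0$. For $M=\infty$, it vanishes if $m\ge n$. Otherwise $m\ge\log d$, and it is at most $e^m/(m+1)!\to0$.

*Deterministic portfolios.* The convergence $\Rightarrow$ is metrizable. By Lemma 4 and Chebyshev's inequality, $d^{-1}\sum_j\delta_{u_j}$ converges in this sense, in probability, to $\mu$ under the first prior and to $\nu$ under the second. So there are sets $\mathcal D_n^\mu$ and $\mathcal D_n^\nu$ of parameter vectors, with prior probabilities tending to 1, such that every sequence chosen from them is a portfolio of type $\mu$ or $\nu$ respectively.

By hypothesis, the probability of $A_n$ tends to 1 uniformly over $\mathcal D_n^\nu$. Hence $\mathbb P_\nu(A_n)\to1$, and so $\mathbb P_\mu(A_n)\to1$. We can then choose a vector in each $\mathcal D_n^\mu$ under which the probability of $A_n$ tends to 1.

Along a subsequence the argument is the same. Portfolios are completed at the remaining values of $n$ by Pareto risks with suitable scales. ∎

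**Remark.** The family (11) also gives the impossibility of consistent estimation from one record, mentioned in Section 3.2. When $\tau\to\infty$, take $s_0=p\sqrt\tau$ and $\eta=1/2$. The risk measures for $\theta=0$ and $\theta=1$ differ by the factor $2^\gamma$, while the laws of the two records are at total variation distance at most $ns_0=\tau^{-1/2}$.
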